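# Casting Anchor in the Dark: The Query Complexity of Anchors for Text Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchors (Ribeiro et al., 2018) explains a text classification by a shortest set of words that preserves the prediction with high probability when the other words are removed at random. The existing theory describes an exhaustive search, which is given the precision of every candidate. We ask how many calls to the model are needed to compete with this search, up to a small slack in precision. For arbitrary TF-IDF models, the exponent of this cost is the Shannon capacity of the sampling scheme. On a document of $b$ distinct words, the cost is $(5/4)^{b+o(b)}$ rather than $2^b$. We determine it up to a polynomial factor, and show that ReLU networks with two hidden units already attain it. For linear classifiers, where the exhaustive search merely sorts the coefficients, we prove that the cost is $\exp(\Theta(b^{1/3}))$.

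## 1 INTRODUCTION

A model-agnostic explainer sees a classifier only through its predictions. Anchors, in its default version for text, removes words from a document and records whether the label changes. From these answers it looks for a short list of words that secures the label.

Lopardo et al. (2023) gave this method a theory by introducing *exhaustive Anchors*, which inspects all candidates. They showed that it behaves sensibly on simple models. On a linear classifier, for instance, it collects the words with the largest coefficients, weighted by inverse document frequency. They also showed that $O(b/\delta^2)$ samples *per candidate* estimate all precisions within $\delta$, where $b$ is the length of the document. There are $2^b-1$ candidates, however, and the practical algorithm visits few of them. How many predictions must one see, *in total*, to do as well as exhaustive Anchors?

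We state the question formally in Section 2. In Section 3, we answer it for arbitrary models by viewing the sampling as a noisy channel. Section 4 treats explainable classifiers and Section 5 treats neural networks. We conclude in Section 6.

**Contributions.** We give matching upper and lower bounds, valid for randomized and adaptive algorithms. Specifically,

- for any sampling scheme, we bound the number of queries on both sides by sizes of error-correcting codes (Proposition 1);
- for TF-IDF models, a word of multiplicity $m$ multiplies the cost by a factor of order $\sqrt m$, equal to $5/4$ when $m=1$ (Proposition 2);
- for linear classifiers and slack $\delta$, the cost is $\exp(\Theta(b^{1/3}\delta^{-4/3}))$, and we quantify the gain from accepting longer anchors (Propositions 3 and 4);
- for distinct words, we find the cost for arbitrary models within a factor $O(b^3)$, and two ReLU units suffice for the lower bound (Proposition 5).

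The proofs are in Section A of the Appendix.

**Related work.** Anchors are a form of probabilistic sufficient reason. When the model is given explicitly, finding a shortest one is $\mathrm{NP}^{\mathrm{PP}}$-hard for circuits (Wäldchen et al., 2021). For linear classifiers with known weights, it takes polynomial time once a slack in precision is allowed (Subercaseaux et al., 2025). Proposition 3 shows that this last result has no black-box counterpart.

In the query model, Blanc et al. (2021) find precise explanations efficiently for most inputs. Their length is compared with an average certificate complexity, not with the optimum for the given input. Blanc et al. (2022) study certificates of precision exactly one. The closest result to ours is due to Gupta and Manoj (2022): a shortest such certificate, of length $k$, can require $\frac12\binom bk$ queries. Like them, we hide a set inside a threshold function. Their hidden set changes the model at a single point, which is too little once a slack is allowed.

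Chatterjee and Diaconis (2018) showed that importance sampling for one target costs roughly the exponential of a Kullback–Leibler divergence. Han and Verdú (1993) showed that capacity governs the approximation of the outputs of a channel. Section 3 draws on both ideas. The number $5/4$ also arises, from the same ratio of binomial coefficients, in the $2$-approximate brute-force search of Esmer et al. (2022). Karakaya and Ercetin (2026) apply channel coding to masking-based explanations in a different way: their channel is the noisy answer to a query, whereas ours is the sampler. Our algorithm for linear classifiers uses the learner of Maass and Turán (1994), and extends the two-for-one exchanges of words of Lowd and Meek (2005).

## 2 ANCHORS AS A QUERY PROBLEM

### 2.1 Setting and notation

We work in the setting of Lopardo et al. (2023). The document $\xi$ has $b\ge2$ words, of which $d$ are distinct, with multiplicities $m_1,\dots,m_d$ and inverse document frequencies $v_1,\dots,v_d>0$. We identify a perturbed document with the set $Y\subseteq[b]$ of *removed* positions. If $y_j$ occurrences of word $j$ are removed, the $j$-th TF-IDF coordinate is $(m_j-y_j)v_j$.

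A model is a binary function $f(Y)$ of this vector, with $f(\emptyset)=1$. We write $\mathsf{All}$ for the class of all models. A linear classifier with coefficients $\lambda_j$ takes the form
$$
f(Y)=\mathbf 1_{w(Y)<\gamma},\qquad w(Y):=\sum_{i\in Y}w_i ,
$$
where $w_i=\lambda_jv_j$ if position $i$ carries word $j$, and $\gamma>0$ is the score of $\xi$. We call this class $\mathsf{Lin}$. Thresholded ReLU networks with one hidden layer of at most two units form the class $\mathsf{Net}_2$.

Logarithms are natural, and $\Phi$ is the standard Gaussian distribution function.

### 2.2 Precision and admissible anchors

An anchor is a non-empty set $A\subseteq[b]$, and $S=[b]\setminus A$ is its *free set*. The default sampling removes each free position independently with probability $1/2$ (Lopardo et al., 2023, Proposition 1). The precision is therefore
$$
\mathrm{Prec}(A)=\pi_f(S):=\mathbb P(f(Y)=1),\qquad Y\text{ a uniform subset of }S .
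$$
We fix a tolerance $\varepsilon\in(0,1/5]$; the default is $0.05$. Exhaustive Anchors returns an anchor of length
$$
k^\star:=\min\{|A|:\mathrm{Prec}(A)\ge1-\varepsilon\}.
$$

**Definition 1 (Query cost).** Let $\delta\in(0,1/5]$ and let $a\ge0$ be an integer. An anchor is *admissible* if
$$
\mathrm{Prec}(A)\ge1-\varepsilon-\delta\qquad\text{and}\qquad |A|\le k^\star+a .
$$
We denote by $Q_{\delta,a}(\mathcal F)$ the least $q$ such that some randomized algorithm, making at most $q$ adaptive evaluations $f(Y)$, returns an admissible anchor with probability at least $2/3$ for every $f\in\mathcal F$. We set $Q_\delta:=Q_{\delta,0}$.

As in Anchors, **the algorithm sees only labels of documents obtained by removing words from $\xi$.** It may choose these documents freely.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\varepsilon$, and on $\delta$ only when $\delta$ is said to be fixed.

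## 3 THE SAMPLING AS A NOISY CHANNEL

### 3.1 Queries and codes

In this subsection, the sampler is any known family $(P_A)_{A\subseteq[b]}$ of distributions on a finite set $\mathcal X$ of model inputs, with $P_{[b]}(\xi)=1$. This covers replacement of words by a language model. Here $\mathsf{All}$ consists of all $f:\mathcal X\to\{0,1\}$ with $f(\xi)=1$, queries are points of $\mathcal X$, and $\mathrm{Prec}(A)=P_A(f=1)$.

Think of $A$ as a message and of one perturbed sample as the received signal. Let $M(\tau)$ be the largest $M$ for which there are sets $A_1,\dots,A_M$, not necessarily distinct, with
$$
\frac1M\sum_{x\in\mathcal X}\max_iP_{A_i}(x)\ge\tau .
$$
This is the largest size of a code that can be decoded with average success probability $\tau$.

**Proposition 1 (Queries and codes).** *For every sampler,*
$$
Q_\delta(\mathsf{All})\le\big\lceil48(b+2)\,\delta^{-2}M(\delta/2)\big\rceil ,
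$$
*using non-adaptive queries. If $P_A(\xi)\le1/2$ for all $A\ne[b]$, then*
$$
Q_\delta(\mathsf{All})\ge\big(M(1-\varepsilon/2)-4\big)/6 .
$$

Thus **the cost is governed by the number of anchors that can be told apart from a single sample.** Anchors with similar samples can share their queries. We prove Proposition 1 in Section A.1.

### 3.2 The role of multiplicities

We return to the default sampling. If $s$ occurrences of a word are free, then $y$ of them are removed with probability $W(y\mid s):=\binom sy2^{-s}$. Let $\kappa(m)$ be the capacity of $W$ with inputs restricted to $\{0,\dots,m\}$, that is, the largest mutual information between $s$ and $y$.

**Proposition 2 (Cost for TF-IDF models).** *For fixed $\delta$ and every document,*
$$
\log Q_\delta(\mathsf{All})=\sum_{j=1}^d\kappa(m_j)+O\big(\sqrt d\,\log b\big).
$$
*Moreover, $\kappa(1)=\log(5/4)$ and*
$$
\tfrac12\log\frac{m+1}{2\pi e}\le\kappa(m)\le\tfrac12\log(m+1).
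$$

The sum is at least $d\log(5/4)$, so it dominates as soon as $\log b=o(\sqrt d)$. Up to reordering, there are $\prod_j(m_j+1)-1$ candidate anchors. To first order, **the cost is at most the square root of the number of candidates.**

For distinct words, the constant has a simple explanation. Let $\mu$ remove each word independently with probability $1/5$. For every $Y$ contained in the free set $S$ of $A$,
$$
\frac{P_A(Y)}{\mu(Y)}=\Big(\frac54\Big)^b\,2^{\,2|Y|-|S|}.
$$
Under $P_A$, the last exponent is typically $O(\sqrt b)$. One sample from $\mu$ therefore serves anchors of all lengths equally well. We prove Proposition 2 in Section A.2.

## 4 COST ON EXPLAINABLE CLASSIFIERS

A rule requiring the presence of a set of words is cheap to explain. Removing all occurrences of each word in turn identifies it in $d$ queries.

One might expect linear classifiers to be cheap as well. A shortest anchor consists of the positions with the largest $w_i$ (Lopardo et al., 2023, Proposition 7, for a Gaussian approximation; Subercaseaux et al., 2025, Lemma 1, for the exact precision). It only remains to sort the weights, but labels reveal their order very slowly.

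**Proposition 3 (Cost for linear classifiers).** *Let $\xi$ consist of $b$ distinct words, with $b$ large, and let $b^{-1/2}\le\delta\le1/5$. Then*
$$
\exp\big(c\,b^{1/3}\delta^{-4/3}\big)\le Q_\delta(\mathsf{Lin})\le\exp\big(C\,b^{1/3}\delta^{-4/3}\big).
$$
*The upper bound also holds when words are repeated.*

In particular, **no implementation with polynomially many queries can match exhaustive Anchors on all linear classifiers**, even with a constant slack. As $\delta$ decreases to $b^{-1/2}$, the cost rises to $2^{\Theta(b)}$.

Here is the intuition for the exponent. Give all words weight about $1$, and make a hidden set of $s$ words lighter by about $1/\sqrt s$. Freeing exactly these words raises the precision by a constant. A label reveals the hidden set only if the removed words contain an excess of about $\sqrt s$ hidden ones. Near the decision boundary, such an excess has probability at most $\exp(-c\min\{\sqrt s,\,b/s\})$, and the two terms balance at $s=b^{2/3}$. The harder part of the proof shows that no choice of weights hides an anchor better.

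We can also relax the requirement on the length.

**Proposition 4 (Extra words).** *Fix $\delta$. For $b$ distinct words, with $b$ large, and $1\le a\le\sqrt b/\log b$,*
$$
\log Q_{\delta,a}(\mathsf{Lin})=\Theta\big(\min\{b^{1/3},\,b/a^2\}\big).
$$
*Moreover, $Q_{\delta,a}(\mathsf{Lin})\le b^{O(1)}$ requires $a=\Omega(\sqrt{b/\log b})$.*

Accepting up to $b^{1/3}$ extra words leaves the order of the exponent unchanged. With $\sqrt b/\log b$ extra words, the cost becomes quasi-polynomial. We prove both propositions in Sections A.3 and A.4.

## 5 COST ON NEURAL NETWORKS

A linear classifier is a single neuron. With a second one, we reach the worst case over all models.

**Proposition 5 (Two neurons attain the worst case).** *Fix $\delta$, and set*
$$
z:=\Phi^{-1}(1-\delta),\qquad N_b:=(5/4)^b\,2^{\,z\sqrt{2b/5}}.
$$
*For $b$ distinct words, with $b$ large,*
$$
c\,N_b\le Q_\delta(\mathsf{Net}_2)\le Q_\delta(\mathsf{All})\le C\,b^3N_b .
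$$
*Moreover, $Q_{\delta,a}(\mathsf{Net}_2)=(5/4)^{b+O(\sqrt b)}$ for all $a<\lfloor2b/5\rfloor$.*

Hence **knowing that the model has only two hidden units saves at most a polynomial factor.** The quantity $N_b$ does not depend on $\varepsilon$. Its logarithm has the form of the second-order expansion in channel coding (Polyanskiy et al., 2010), with the slack in the role of the probability of correct decoding. We prove Proposition 5 in Section A.5.

The hard models of Sections 4 and 5 have long anchors. One can append words that they ignore without affecting the proofs. So the lower bounds also hold for long documents under the promise $k^\star\le k$, with $k$ in place of $b$.

## 6 CONCLUSION

We determined how many labels are needed to compete with exhaustive Anchors. With distinct words and a constant slack, the cost is at most $b$ for presence rules, $\exp(\Theta(b^{1/3}))$ for one neuron, and $(5/4)^{b+o(b)}$ for two neurons or more. Guarantees for the exhaustive search therefore transfer to efficient implementations only under further assumptions on the model, even a linear one.

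Our bounds are asymptotic and worst-case, so they do not conflict with the agreement observed by Lopardo et al. (2023) on review data. They count queries and not running time. The restriction to labels also matters, since $b+1$ real-valued scores would reveal a linear classifier. Finding conditions on trained weights under which few labels suffice is a natural next step.

## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- G. Blanc, C. Koch, J. Lange, and L.-Y. Tan. The query complexity of certification. *STOC*, 2022.
- G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
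- B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.
- M. Gupta and N. S. Manoj. An optimal algorithm for certifying monotone functions. arXiv:2204.01224, 2022.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- E. Karakaya and O. Ercetin. The query channel: Information-theoretic limits of masking-based explanations. arXiv:2604.16689, 2026.
- G. Lopardo, F. Precioso, and D. Garreau. A sea of words: An in-depth analysis of Anchors for text data. *AISTATS*, 2023.
- D. Lowd and C. Meek. Adversarial learning. *KDD*, 2005.
- W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press, 1994.
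- Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
- M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: High-precision model-agnostic explanations. *AAAI*, 2018.
- B. Subercaseaux, M. Arenas, and K. S. Meel. Probabilistic explanations for linear models. arXiv:2501.00154, 2025.
- S. Wäldchen, J. Macdonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.*, 2021.

# Appendix

**Organization of the Appendix.** Section A contains the proofs. Section B states the classical facts (F1)–(F6) that they use, and bounds $\kappa$. We write $F_n$ for the distribution function of $\mathrm{Bin}(n,1/2)$.

## A PROOFS

### A.1 Proof of Proposition 1: Queries and codes

We begin with two lemmas that are used throughout.

**Lemma 1 (Shared sample).** *Let $\tau<\delta$, and let $\nu$ be a measure on $\mathcal X$ of total mass $\|\nu\|$ such that $\sum_x(P_A(x)-\nu(x))_+\le\tau$ for all $A$. Then*
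$$
Q_\delta(\mathsf{All})\le n:=\big\lceil12(b+2)\|\nu\|/(\delta-\tau)^2\big\rceil .
$$
*The assumption holds for $\nu=K\mu$ if $P_A\{x:P_A(x)>K\mu(x)\}\le\tau$ for all $A$.*

*Proof.* Query independent points $x_1,\dots,x_n$ of law $\nu/\|\nu\|$, and set
$$
\hat p(A):=\frac1n\sum_{i=1}^n\|\nu\|\,f(x_i)\min\Big\{1,\frac{P_A(x_i)}{\nu(x_i)}\Big\}.
$$
The summands lie in $[0,\|\nu\|]$. Their mean is $\sum_xf(x)\min\{\nu(x),P_A(x)\}$, which lies in $[\mathrm{Prec}(A)-\tau,\mathrm{Prec}(A)]$. Their variance is thus at most $\|\nu\|$.

Let $\eta:=(\delta-\tau)/2$. By Bernstein's inequality, $\hat p(A)$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/(3\|\nu\|))\le2e^{-b-2}$. With probability at least $2/3$, this happens for no $A$.

Return a shortest anchor with $\hat p(A)\ge1-\varepsilon-\tau-\eta$. The exhaustive anchor passes this test, and every anchor that passes has precision at least $1-\varepsilon-\delta$. The last claim of the lemma is immediate. ∎

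**Lemma 2 (Hidden model).** *Let $f_0\in\mathcal F$, and let $f\in\mathcal F$ be random. Assume that $f$ and $f_0$ never have a common admissible anchor, and that $\mathbb P(f(x)\ne f_0(x))\le\rho$ for every $x$. Then $Q_{\delta,a}(\mathcal F)\ge1/(3\rho)$.*

*Proof.* Run a $q$-query algorithm on $f_0$ and on $f$ with the same random seed. The queries made on $f_0$ are independent of $f$, so the two runs coincide except with probability $q\rho$. The algorithm then fails on $f$ with probability at least $2/3-q\rho$, which must be at most $1/3$. ∎

**Upper bound.** We use the greedy construction of maximal codes. Start from $\nu=0$. While some $A$ satisfies $\sum_x(P_A(x)-\nu(x))_+>\delta/2$, replace $\nu$ by $\max\{\nu,P_A\}$. After $M$ steps, $\nu=\max_iP_{A_i}$ and $M\delta/2<\|\nu\|\le M$. Hence $M\le M(\delta/2)$. The procedure stops, and Lemma 1 applies with $\tau=\delta/2$.

**Lower bound.** Let $M=M(1-\varepsilon/2)$. There are sets $A_i$ and disjoint sets $D_i\subseteq\mathcal X$ with $\sum_iP_{A_i}(D_i)\ge(1-\varepsilon/2)M$. By Markov's inequality, at least $M/2$ indices satisfy $P_{A_i}(D_i)\ge1-\varepsilon$. Their sets $A_i$ are distinct, since $1-\varepsilon>1/2$. Discarding $\emptyset$ and $[b]$ leaves $N\ge M/2-2$ indices, and we may assume $N\ge1$.

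Let $f_0:=\mathbf 1_{\{\xi\}}$. Since $1-\varepsilon-\delta>1/2$, its only admissible anchor is $[b]$. Let $f:=\mathbf 1_{D_i\cup\{\xi\}}$, with $i$ uniform among the remaining indices. This model has $k^\star<b$. Lemma 2 applies with $\rho=1/N$. ∎

### A.2 Proof of Proposition 2: Cost for TF-IDF models

The statements on $\kappa$ are Lemma 4 in Section B. Here $\mathcal X=\prod_j\{0,\dots,m_j\}$ and $P_A(y)=\prod_jW(y_j\mid s_j)$, where $s_j$ counts the free occurrences of word $j$. Let $\Sigma:=\sum_j\kappa(m_j)$.

If $X$ has law $p$ on at most $b+1$ points, then $\mathbb P(-\log p(X)>x)\le(b+1)e^{-x}$. Therefore
$$
\mathbb E[\log^2p(X)]=O(\log^2b).\tag{1}
$$

**Upper bound.** By (F5), there is a law $q_j$ with $\mathrm{KL}(W(\cdot\mid s)\,\|\,q_j)\le\kappa(m_j)$ for all $s\le m_j$. Set
$$
q_j':=\frac{d}{d+1}\,q_j+\frac1{(d+1)(m_j+1)},\qquad\mu:=\bigotimes_jq_j'.
$$
Under $P_A$, the variables $\log(W(y_j\mid s_j)/q_j'(y_j))$ are independent. Their means are at most $\kappa(m_j)+1/d$. Their variances are $O(\log^2b)$, by (1) and because $q_j'\ge(b+1)^{-2}$. By Chebyshev's inequality, Lemma 1 applies with $\tau=\delta/2$ and $\log K=\Sigma+C\sqrt d\log b$.

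**Lower bound.** Draw the $s_j$ independently from capacity-achieving laws. The information density in (F5) is then a sum of $d$ independent terms. It has mean $\Sigma$ and, by (1), variance $O(d\log^2b)$.

Take $\log K=\Sigma-C\sqrt d\log b$. Chebyshev's inequality and Shannon's bound give $M(1-\varepsilon/2)\ge\lfloor\varepsilon K/4\rfloor$. If this number is at least $8$, Proposition 1 gives the result. Otherwise $\Sigma=O(\sqrt d\log b)$, and it suffices to note that $Q_\delta(\mathsf{All})\ge1$. ∎

### A.3 Proof of Propositions 3 and 4: Lower bounds

In this section and the next, $b$ is large, $b^{-1/2}\le\delta\le1/5$ and $0\le a\le\sqrt b/2$. We set
$$
\Lambda:=\max\{a,(b\delta^2)^{1/3}\}\in[1,\sqrt b/2],\qquad T:=b/\Lambda^2=\min\{b^{1/3}\delta^{-4/3},\,b/a^2\}.
$$
All the lower bounds follow from
$$
Q_{\delta,a}(\mathsf{Lin})\ge\tfrac16e^{cT}.\tag{2}
$$

**The parameters.** Let $s:=\lfloor b/(2\Lambda)\rfloor$ and $n:=s-a\ge\sqrt b/2-1$. Then $b/(3\Lambda)\le s\le b/2$, and $\delta\sqrt s\le\Lambda$ because $\Lambda^3\ge b\delta^2$.

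Let $j_0$ be the largest integer with $F_n(j_0)<1-\varepsilon-\delta$, and $j_1$ the smallest with $F_n(j_1)\ge1-\varepsilon$. The atoms at $j_0+2,\dots,j_1-1$ have total mass less than $\delta$. Each has mass at least $c/\sqrt n$, by (F1) and (F2). Thus
$$
L:=j_1-j_0+a\le2+C\delta\sqrt n+a\le C\Lambda .
$$
Moreover $F_s(j_0+L)\ge F_n(j_1)\ge1-\varepsilon$, which implies $j_0+L\ge s/2$.

**The models.** Let $S$ be a uniform $s$-subset of $[b]$, and let $\eta:=4L/s$. Define
$$
f_0(Y):=\mathbf 1_{|Y|<j_0+1/2},\qquad f(Y):=\mathbf 1_{w(Y)<j_0+1/2},\qquad w_i:=1-\eta\Big(\mathbf 1_{i\in S}-\frac sb\Big).
$$
For $f_0$, a free set of size at least $n$ has precision at most $F_n(j_0)$. So admissible anchors have fewer than $n$ free positions.

For $f$, every $Y\subseteq S$ with $|Y|\le j_0+L$ satisfies $w(Y)\le|Y|(1-2L/s)\le j_0$. Hence $\pi_f(S)\ge1-\varepsilon$, and admissible anchors have at least $s-a=n$ free positions. The two models have no common admissible anchor.

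**One query.** Fix $Y$, and let $X:=|Y\cap S|$ and $g:=\big||Y|-j_0-1/2\big|\ge1/2$. Since $w(Y)=|Y|-\eta(X-\mathbb EX)$, the models can disagree at $Y$ only if $|X-\mathbb EX|\ge g/\eta$.

We have $|Y|\le s+g\le3gs$, so $\mathbb EX\le3gs^2/b$. By (F3),
$$
\mathbb P(f(Y)\ne f_0(Y))\le2\exp\Big(\frac{-g}{6\eta^2s^2/b+\eta}\Big)\le2\exp\Big(\frac{-1}{192L^2/b+8L/s}\Big)\le2e^{-cT}.
$$
Lemma 2 gives (2). ∎

### A.4 Proof of Propositions 3 and 4: Upper bounds

Let $C_0$ be a large absolute constant. Since $Q_{\delta,a}\le Q_\delta$, it suffices to prove $Q_{\delta,a}(\mathsf{Lin})\le e^{CT}$ in two cases:

- $a=0$;
- $\delta$ is fixed and $C_0\log b\le a\le\sqrt b/\log b$.

In both cases, $\log^2b=O(T)$. Let $\ell:=\lceil C_0\max\{\delta^{-2},\log b\}\rceil$, and let $H$ be the number of subsets of $[b]$ of size at most $4\ell+1$. We have
$$
\log H=O(T).\tag{3}
$$
Indeed, if $\delta^{-2}\le\log b$, then $\log H=O(\log^2b)$. Otherwise we are in the first case, and we use the bound $\log\sum_{i\le k}\binom bi\le Ck^{2/3}b^{1/3}$ with $k=4\ell+1=O(\delta^{-2})$. This bound follows from $\sum_{i\le k}\binom bi\le(eb/k)^k$ for $k\le b$, and is trivial for $k>b$.

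The algorithm maintains a guess $h$ for the classifier. The key fact is that a guess leading to a wrong anchor can be refuted by sampling.

**Lemma 3 (Testing a guess).** *For every linear $h$ with $h(\emptyset)=1$, there are an anchor $A_h$ and a law $\mu_h$ on subsets of $[b]$ with the following property. For every $f\in\mathsf{Lin}$, either $A_h$ is admissible for $f$, or $\mu_h(f\ne h)\ge e^{-CT}$.*

**Proof of the upper bounds.** We run the learner of (F6), which receives at most $R=O(b^2\log b)$ counterexamples. As in Angluin (1988), we look for them by sampling.

If the current guess has $h(\emptyset)=0$, then $\emptyset$ is a counterexample. Otherwise we query $\lceil e^{CT}\log(3R+3)\rceil$ samples from $\mu_h$. If one is a counterexample, we pass it to the learner. If none is, we return $A_h$.

There are at most $R+1$ rounds. By Lemma 3, each returns an inadmissible anchor with probability at most $1/(3R+3)$. The total number of queries is $e^{O(T)}$. ∎

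**Proof of Lemma 3.** Write $h(Y)=\mathbf 1_{u(Y)<\theta}$ and $f(Y)=\mathbf 1_{w(Y)<\gamma}$, and let $D:=\{Y:f(Y)\ne h(Y)\}$. The distance between two sets is the size of their symmetric difference. We use two observations.

- **(O1)** If $h(Y)=1$, $h(Y')=0$ and $w(Y')\le w(Y)$, then $Y\in D$ or $Y'\in D$. Indeed, $f(Y')\ge f(Y)$.
- **(O2)** For a linear classifier, the lightest free set of a given size has the highest precision. To see this, match two sets in increasing order of weight and use the same coins.

*Step 1: the anchor and the test.* Relabel the positions so that $u_1\le\dots\le u_b$, and let $p_s:=\pi_h([s])$, with $p_0=1$.

Suppose that $p_{b-1}\ge1-\varepsilon-2\delta/3$. Take $A_h=\{b\}$, and let $\mu_h$ be uniform on the subsets of $[b-1]$. Then $A_h$ is admissible unless $\mu_h(D)\ge\delta/3$, and we are done.

Otherwise, let $s_2$ be the first index with $p_{s_2}<1-\varepsilon-2\delta/3$. Let $s_1$ be the last earlier index with $p_{s_1}\ge1-\varepsilon-\delta/3$. Some $s\in(s_1,s_2]$ satisfies
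$$
p_{s-1}\ge1-\varepsilon-\frac{2\delta}3,\qquad p_s<1-\varepsilon-\frac\delta3,\qquad p_{s-1}-p_s\ge\frac\delta{3b}.\tag{4}
$$
We set $A_h:=\{s,\dots,b\}$. The last inequality forces $u_s>0$, and we rescale so that $u_s=1$.

Call $Y\subseteq[s-1]$ *critical* if $\theta-1\le u(Y)<\theta$. A uniform subset of $[s-1]$ is critical with probability $2(p_{s-1}-p_s)\ge b^{-2}$. Let
$$
K:=\{i:1/2<u_i<2\}.
$$
Choose a critical set $Y_0$ maximizing $|Y_0\cap K|$, and let $Z_0:=Y_0\setminus K$. We take $\mu_h:=(\mu_1+\mu_2)/2$, with the following two laws.

- Under $\mu_1$, draw a uniform subset of $[s-1]$. Take its symmetric difference with a set chosen uniformly among the $H$ sets of size at most $4\ell+1$.
- Under $\mu_2$, draw $p$ uniformly in $[0,1]$. Add to $Z_0$ each element of $K$ independently with probability $p$. We write $\mu_{2,p}$ for the law given $p$.

These objects depend only on $h$. From now on, assume that $A_h$ is not admissible for $f$.

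*Step 2: what $\mu_1$ detects.* Call $Y$ *exposed* if it is within distance $4\ell+1$ of $D$. If a uniform subset of $[s-1]$ is exposed with probability at least $b^{-3}$, then $\mu_1(D)\ge b^{-3}/H$, and (3) concludes. We therefore assume the contrary. This has three consequences.

- **(a)** If $S$ is within distance $4\ell+1$ of $[s-1]$, then $|\pi_f(S)-\pi_h(S)|\le b^{-3}\le\delta/12$. To see this, couple uniform subsets of $S$ and $[s-1]$ to agree on the intersection.
- **(b)** There is a critical, unexposed set $Y$. Given $U\subseteq[s]$ with $|U|\ge\ell$, we may also require $|Y\cap U|\ge|U|/3$. Indeed, by (F3) this last condition fails with probability at most $b^{-3}$, and $b^{-2}>2b^{-3}$.
- **(c)** If $Y$ is critical and unexposed, then no $Y'$ within distance $4$ of $Y$ satisfies both $u(Y')\ge u(Y)+1$ and $w(Y')\le w(Y)$. This follows from (O1).

By (a), (O2) and (4),
$$
\pi_f(S)<1-\varepsilon-\delta/4\quad\text{for every $s$-set $S$ within distance $4\ell$ of }[s].\tag{5}
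$$

By (a) and (4), $A_h$ is precise enough. It must therefore be too long, which means $b-k^\star\ge s+a$. Let $S'$ consist of the $s+a$ positions with the smallest $w_i$. We claim that
$$
\pi_f(S')\ge1-\varepsilon .
$$
By (O2), this holds for the $b-k^\star$ lightest positions. If the positions dropped to obtain $S'$ all have non-negative weight, the precision does not decrease. If not, all weights in $S'$ are negative and $\pi_f(S')=1$.

Let $I_0:=[s]\setminus S'$ and $J_0:=S'\setminus[s]$, so that $|J_0|=|I_0|+a$. The two classifiers rank these sets in opposite ways:
$$
u_i\le1\le u_j\quad\text{and}\quad w_j\le w_i\qquad(i\in I_0,\ j\in J_0).
$$
We deduce four facts in turn.

1. Every $j\in J_0$ has $w_j>0$. Otherwise, adding $j$ to a critical, unexposed set contradicts (c).
2. We have $|I_0|>2\ell$. Otherwise, deleting $a$ elements of $J_0$ from $S'$ gives, by the first fact, a set that contradicts (5).
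3. Every $j\in J_0$ has $u_j<2$. Otherwise, apply (b) with $U=I_0$, and exchange an element of $Y\cap I_0$ for $j$. This contradicts (c).
4. Fewer than $\ell$ elements of $I_0$ have $u_i\le1/2$. Otherwise, apply (b) to the set of these elements, and exchange two of them in $Y$ for two elements of $J_0$. This contradicts (c).

Remove from $I_0$ the elements with $u_i\le1/2$, and remove equally many arbitrary elements from $J_0$. We obtain sets $I,J\subseteq K$ with
$$
t:=|I|>\ell,\qquad|J|=t+a .
$$
The set $S'':=(S'\setminus J)\cup I$ is covered by (5). Hence $\pi_f(S')-\pi_f(S'')\ge\delta/4$.

*Step 3: the true weights of $I$ and $J$ are far apart.* Let $\omega:=\min_{i\in I}w_i$, so that $0<w_j\le\omega\le w_i$ for $i\in I$ and $j\in J$. Set
$$
\Delta:=\sum_{i\in I}(w_i-\omega)+\sum_{j\in J}(\omega-w_j).
$$
Match $I$ with $t$ elements of $J$. Draw uniform subsets $Y'\subseteq S'$ and $Y''\subseteq S''$, using the same coins on $S'\cap S''$ and on matched pairs. Let $B\sim\mathrm{Bin}(a,1/2)$ count the unmatched elements of $J$ in $Y'$. Then
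$$
w(Y')\ge w(Y'')+\omega B-\Delta .
$$
The event $w(Y')<\gamma\le w(Y'')$ has probability at least $\delta/4$. It implies both $\gamma\le w(Y'')<\gamma+\Delta$ and $\omega B<\Delta$.

Applying (F4) to the coins of $I$ gives $\delta/4\le(\Delta/\omega+1)/\sqrt t$, and we know that $\delta\sqrt t\ge\sqrt{C_0}\ge8$. If $a>0$, we also have $\mathbb P(B<a/4)\le e^{-a/8}<\delta/4$. Together, these give
$$
\Delta\ge\omega G,\qquad G:=\max\{\delta\sqrt t/8,\ a/4\}.
$$
Let $r:=\lceil4(t+a)/G\rceil$. Since $G\ge\sqrt{C_0}/8$ and $t\ge C_0$,
$$
r+2\le4t/G+19\le t/24 .\tag{6}
$$

*Step 4: an exchange that contradicts $h$.* Draw independently a uniform $r$-subset $I'\subseteq I$ and a uniform $(r+2)$-subset $J'\subseteq J$. We always have $u(J')\ge u(I')+2$. On the other hand, $w(I')-w(J')=X-2\omega$, where
$$
X:=\sum_{i\in I'}(w_i-\omega)+\sum_{j\in J'}(\omega-w_j).
$$
We have $0\le X\le\Delta$ and $\mathbb EX\ge r\Delta/(t+a)\ge4\omega$. Therefore
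$$
\mathbb P\big(w(J')\le w(I')\big)\ge\mathbb P(X\ge\mathbb EX/2)\ge\frac{\mathbb EX}{2\Delta}\ge\frac1{2b}.
$$

Let $K':=K\setminus(I'\cup J')$. Draw $p$ uniformly in $[0,1]$, and let $Z$ contain each element of $K'$ independently with probability $p$. Define
$$
Y_+:=Z_0\cup Z\cup I',\qquad Y_-:=Z_0\cup Z\cup J'.
$$
Let $E$ be the event that $w(J')\le w(I')$ and $\theta-2\le u(Y_+)<\theta$. On $E$, we have $h(Y_+)=1$ and $h(Y_-)=0$. By (O1), one of $Y_+,Y_-$ belongs to $D$.

We now bound $\mathbb P(E)$. By (b) with $U=I$ and the choice of $Y_0$, we have $|Y_0\cap K|\ge t/3$. Also, $J$ is disjoint from $Y_0$. Thus
$$
u(Z_0)<\theta-t/6,\qquad u(Z_0)+u(K)\ge u(Y_0)+u(J)\ge\theta-1+t .
$$
With (6), this yields
$$
u(Z_0\cup I')<\theta-2-t/8,\qquad u(Z_0\cup K'\cup I')\ge\theta+t/2 .\tag{7}
$$

Given $I'$ and $J'$, the size of $Z$ is uniform on $\{0,\dots,|K'|\}$. So $Z$ has the law of a uniform member of a uniformly random maximal chain of subsets of $K'$. Along any such chain, $u(Y_+)$ increases by steps smaller than $2$. By (7), it visits $[\theta-2,\theta)$. Since $|K'|+1\le b$, we get $\mathbb P(E)\ge1/(2b^2)$.

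Next we exclude extreme values of $p$. On $E$, (7) shows that $Z$ and $K'\setminus Z$ both have at least $t/16$ elements. Let $\alpha:=t/(100b)$. For $p\notin[\alpha,1-\alpha]$, (F3) bounds the probability of this by $(0.16e)^{t/16}\le b^{-3}$. Hence
$$
\mathbb P(E,\ \alpha\le p\le1-\alpha)\ge1/(4b^2).
$$
Let $\nu_p^\pm$ be the law of $Y_\pm$ given $p$. For one of the two signs,
$$
\int_\alpha^{1-\alpha}\nu_p^\pm(D)\,\mathrm dp\ge\frac1{8b^2}.\tag{8}
$$

*Step 5: what $\mu_2$ detects.* The algorithm does not know $I$ and $J$, so we compare $\nu_p^\pm$ with $\mu_{2,p}$. The density of $\nu_p^+$ with respect to $\mu_{2,p}$ is
$$
Y\mapsto\mathbb E_{I',J'}\Big[\prod_{i\in I'}\frac{\mathbf 1_{i\in Y}}p\prod_{j\in J'}\frac{\mathbf 1_{j\notin Y}}{1-p}\Big].
$$
If $I'',J''$ are independent copies of $I',J'$, its second moment under $\mu_{2,p}$ equals
$$
\mathbb E\big[p^{-|I'\cap I''|}\big]\;\mathbb E\big[(1-p)^{-|J'\cap J''|}\big].
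$$
The same holds for $\nu_p^-$, with $p$ and $1-p$ exchanged.

A given $k$-subset of $I$ lies in $I''$ with probability at most $(r/t)^k$. Expanding the power gives $\mathbb E[(1+x)^{|I'\cap I''|}]\le(1+xr/t)^r$ for $x\ge0$, and likewise for $J$. For $p\in[\alpha,1-\alpha]$, both second moments are thus at most $e^{\psi(r+2)}$, where
$$
\psi(x):=2x\log\big(1+100\,xb/t^2\big).
$$

By (6), $r+2\le23\max\{1,t/G\}$. If $t\le G$, then $\psi(r+2)=O(\log b)$. Otherwise, the inequality $\log(1+y)\le\min\{3y^{1/3},y\}$ gives
$$
\psi(r+2)\le C\min\Big\{\frac{t^{2/3}b^{1/3}}{G^{4/3}},\ \frac b{G^2}\Big\}\le C\min\Big\{\frac{b^{1/3}}{\delta^{4/3}},\ \frac b{a^2}\Big\}=CT .
$$
Note that the unknown size $t$ has cancelled.

By Cauchy–Schwarz, $\nu_p^\pm(D)^2\le e^{CT}\mu_{2,p}(D)$. Integrating over $p\in[\alpha,1-\alpha]$, and using Jensen's inequality with (8), we obtain
$$
\mu_2(D)\ge\frac{e^{-CT}}{64b^4}.
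$$
Since $\log b=O(T)$, the lemma follows. ∎

### A.5 Proof of Proposition 5: Two neurons attain the worst case

Both bounds rest on the identity
$$
\binom bj2^{-s}=\Big(\frac54\Big)^b\,2^{\,2j-s}\;\mathbb P\big(\mathrm{Bin}(b,1/5)=j\big).\tag{9}
$$

**Upper bound.** Let $\mu(Y):=1/\big((b+1)\binom b{|Y|}\big)$. There is a constant $C_1$ such that, for every anchor with $s$ free positions,
$$
P_A\big(2|Y|-s>z\sqrt s+C_1\big)\le\delta-1/\sqrt b .
$$
For large $s$ this follows from (F2), because $\Phi(z+C_1/\sqrt s)\ge1-\delta+2/\sqrt s$. For the remaining $s$, the event is empty once $C_1$ is enlarged.

Outside this event, $j:=|Y|$ satisfies $2j-s\le z\sqrt{2j}+C_1$, as one sees by treating $s\le2j$ and $s>2j$ separately. Let $x:=|j-b/5|/\sqrt b$, so that $\sqrt{2j}\le\sqrt{2b/5}+\sqrt{10}\,x$. By (9) and (F3),
$$
\frac{P_A(Y)}{\mu(Y)}\le(b+1)\,N_b\,2^{C_1+z\sqrt{10}\,x}\,e^{-2x^2}\le C\,b\,N_b .
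$$
Lemma 1 with $\tau=\delta-1/\sqrt b$ gives $Q_\delta(\mathsf{All})\le Cb^3N_b$.

**Lower bound.** Let $s:=\lfloor2b/5\rfloor$. Let $j_0$ be the largest integer with $F_s(j_0)<1-\varepsilon-\delta$, and $j_1$ the largest with $1-F_s(j_1-1)\ge\delta+1/\sqrt s$. By (F2), $2j_1-s=z\sqrt s+O(1)$, and $j_1>j_0$ for large $b$.

Let $S$ be a uniform $s$-subset of $[b]$. Set $f_0(Y):=\mathbf 1_{|Y|\le j_0}$, and let $f(Y)=1$ when
$$
\mathrm{ReLU}\big(j_0+1-|Y|\big)+\mathrm{ReLU}\big(|Y\cap S|-b\,|Y\setminus S|-j_1+1\big)>\tfrac12 .
$$
Both arguments are affine in the TF-IDF vector, so $f_0,f\in\mathsf{Net}_2$. The second unit is active exactly when $Y\subseteq S$ and $|Y|\ge j_1$.

By (F1), $F_s(j_0)\ge1-\varepsilon-\delta-1/\sqrt s$. Hence $\pi_f(S)\ge1-\varepsilon$, and admissible anchors for $f$ have at least $s$ free positions. Those for $f_0$ have fewer than $s$.

For a fixed $Y$, (F1) and (9) give
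$$
\mathbb P(f(Y)\ne f_0(Y))\le\frac{\binom s{j_1}}{\binom b{j_1}}\le\frac{2^s}{\sqrt s\,\binom b{j_1}}\le C\Big(\frac45\Big)^b2^{\,s-2j_1}\le\frac C{N_b},
$$
where we used $j_1=b/5+O(\sqrt b)$. Lemma 2 concludes.

**Extra words.** Take instead $j_0=0$, and let $j_1$ be the largest integer with $1-F_s(j_1-1)\ge1-\varepsilon$. The only admissible anchor for $f_0$ is now $[b]$. For $f$, we have $k^\star+a\le b-s+a<b$. Since $2j_1-s=O(\sqrt b)$, the same computation gives the lower bound $(5/4)^{b-O(\sqrt b)}$. The upper bound follows from $Q_{\delta,a}\le Q_\delta$. ∎

## B TECHNICAL RESULTS

### B.1 Classical facts

**(F1) Binomial atoms.** Every atom of $\mathrm{Bin}(n,1/2)$ has mass at most $\sqrt{2/(\pi n)}\le1/\sqrt n$. For fixed $p\in(0,1)$ and $R$, and large $n$, the atoms of $\mathrm{Bin}(n,p)$ within $R\sqrt n$ of the mean have mass at least $c_{p,R}/\sqrt n$.

**(F2) Berry–Esseen.** If $B\sim\mathrm{Bin}(n,1/2)$, then $|\mathbb P(2B-n\le x\sqrt n)-\Phi(x)|\le1/\sqrt n$ for all $x$.

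**(F3) Tail bounds** (Hoeffding, 1963). Let $X\sim\mathrm{Bin}(n,p)$ and $x>0$. Each one-sided deviation of size $x$ from the mean has probability at most $e^{-2x^2/n}$, and $\mathbb P(X\ge x)\le(enp/x)^x$. If $X$ is binomial or hypergeometric, then
$$
\mathbb P(|X-\mathbb EX|\ge x)\le2\exp\Big(\frac{-x^2}{2\mathbb EX+x}\Big).
$$

**(F4) Littlewood–Offord** (Erdős, 1945). Take $t$ numbers, each at least $\omega>0$. The sum of a uniform subset of them falls in a given half-open interval of length $\omega$ with probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}\le1/\sqrt t$.

**(F5) Information theory** (Cover and Thomas, 2006; Polyanskiy et al., 2010).

- The capacity of a finite channel $W$ equals $\min_q\max_s\mathrm{KL}(W(\cdot\mid s)\,\|\,q)$.
- Given an input law with output law $q$, let $\imath:=\log(W(y\mid s)/q(y))$ be the information density. Shannon's bound states that, for all $M\ge1$ and $K>0$, some code of size $M$ has average error at most $\mathbb P(\imath\le\log K)+M/K$.
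- An integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$.

**(F6) Learning halfspaces** (Maass and Turán, 1994). There is a deterministic learner that proposes halfspaces of $\{0,1\}^b$ and receives an arbitrary counterexample after each wrong proposal. It reaches any target halfspace after $O(b^2\log b)$ counterexamples.

### B.2 Capacity of one word

**Lemma 4 (Bounds on $\kappa$).** *We have $\kappa(1)=\log(5/4)$, and $\frac12\log\frac{m+1}{2\pi e}\le\kappa(m)\le\frac12\log(m+1)$ for all $m\ge1$.*

*Proof.* For $m=1$, $W$ is the classical Z-channel. The input law $(3/5,2/5)$ has output law $q=(4/5,1/5)$, and both rows of $W$ are at divergence $\log(5/4)$ from $q$. By (F5), this is the capacity.

For the lower bound, take a uniform input. Since $\sum_{s\ge0}W(y\mid s)=2$, each output has probability at most $2/(m+1)$. The output entropy is thus at least $\log\frac{m+1}2$. By (F5), the conditional entropy is at most $\frac12\log\frac{\pi e(m+1)}2$. Subtracting gives the bound.

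The upper bound holds for $m=1$. For $m=2$, the law $q=(0.6,0.3,0.1)$ in (F5) gives $\kappa(2)\le\log(5/3)<\frac12\log3$.

For $m\ge3$, take $q(y)$ proportional to $\max_{s\le m}W(y\mid s)$. This gives Shtarkov's bound $\kappa(m)\le\log\Gamma_m$, where $\Gamma_m:=\sum_y\max_{s\le m}W(y\mid s)$. A direct computation gives $\Gamma_3=2$. For $m\ge4$, Pascal's rule, unimodality and (F1) give
$$
\Gamma_m-\Gamma_{m-1}\le\sum_y\big(W(y\mid m)-W(y\mid m-1)\big)_+=\frac12\max_yW(y\mid m-1)\le\frac1{\sqrt{2\pi(m-1)}}.
$$
For $m\ge4$, this is at most $1/(2\sqrt{m+1/2})\le\sqrt{m+1}-\sqrt m$. By induction, $\Gamma_m\le\sqrt{m+1}$. ∎
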